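# Conformal Concavity and Rapid Mixing of Stereographic MCMC from Every Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-explicit guarantees for heavy-tailed sampling mostly rest on convexity, and often on a good initial distribution. We show that stereographic MCMC has a tractable class of its own. Call a density $\pi$ on $\mathbb R^d$, $d\ge3$, *conformally concave* if the metric $\pi^{2/d}|dx|^2$ has nonnegative Ricci curvature. This class is Möbius invariant, is closed under geometric means, and has members with exponentially many modes. Suppose that $\pi$ is conformally concave and that its log-density on the sphere is smooth and $\Lambda$-Lipschitz. We prove that the Stereographic Projection Sampler, with a step size drawn at random from $m=O(\log(d+\Lambda))$ values, mixes in $O(d^2m^7)$ iterations from every starting point. Heavier tails are handled by tapering. In particular, any product of isotropic Student factors with tail index $0<\nu\le d$ can be sampled at a cost of $d^2$ density evaluations, up to logarithmic factors and a power of $1/\nu$. For random-step samplers of this type, neither the exponent $2$ nor the range $\nu\le d$ can be improved. If the Ricci curvature may be as low as $-\kappa$, with $1\le\kappa\le d$, then every black-box sampler needs a number of queries exponential in $\kappa$.

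*MSC2020:* 60J05, 65C05, 53C21.
*Keywords:* stereographic projection, mixing time, heavy tails, multimodality, Ricci curvature.

## 1. Introduction

Local Markov chain Monte Carlo (MCMC) algorithms on $\mathbb R^d$ return slowly from the tails of a heavy-tailed target. Yang, Łatuszyński and Roberts (2024), henceforth YŁR, addressed this by running a random-walk Metropolis chain on the sphere $\mathbb S^d$ and projecting it stereographically. Their Stereographic Projection Sampler (SPS) is uniformly ergodic for positive continuous targets that decay at least as fast as $|x|^{-2d}$. They asked for quantitative bounds, and they pointed to positive curvature as a reason to expect good ones.

Uniform ergodicity says that the worst-case mixing time is finite. That time can still be exponential in $d$. For Euclidean samplers the standard structural condition that excludes this is log-concavity, which is invariant under affine maps and has the Gaussian as its model. The symmetries of stereographic projection are the Möbius maps, and its model target is Student's $t$ with $d$ degrees of freedom. We ask which condition plays the part of log-concavity in this geometry.

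Every smooth positive density is the volume density of exactly one conformally Euclidean metric, namely $\pi^{2/d}|dx|^2$. For the model target this metric is a round sphere. We call $\pi$ *conformally concave* if the metric has nonnegative Ricci curvature. We call $\pi$ *regular* if its log-density on the sphere is smooth, also at the North Pole; this forces tails of order $|x|^{-2d}$. Throughout, $d\ge3$. We prove the following.

1. For regular conformally concave targets, SPS with a random dyadic step size mixes from every point in $d^2$ iterations, up to logarithmic factors. The Lipschitz constant of the log-density enters only through its logarithm. No bound on the Hessian, no warm start and no rounding is needed. See Theorem 2.1.
2. For the same targets, the normalising constant can be estimated to fixed relative accuracy with $d^3$ evaluations, up to logarithmic factors. See Corollary 2.1.
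3. The class contains densities with $e^{d/8}$ modes. Its heavier-tailed members become regular after tapering. This covers all products of isotropic Student factors with tail index $0<\nu\le d$. See Section 3.
4. The bound extends to regular targets that are quasiconformal images of conformally concave ones. The cost is a power of the distortion and an integral smoothness parameter. The sampler does not need to know the map. See Theorem 4.1.
5. For SPS with any fixed distribution of step sizes, the order $d^2$ and the range $\nu\le d$ cannot be improved. See Theorem 5.1.
6. Slightly negative curvature makes black-box sampling intractable. Within the class, finding an approximate mode takes exponentially many queries. See Theorem 5.2.

The closest earlier result is that of Milinanni, Farghly and Yang (2026). They prove an $O(d^2\log d)$ bound for SPS from a polynomially warm start. Their targets are convex measures in the sense of Borell, with tail index of order at least $d$ and with covariance and smoothness bounds. For radially symmetric targets they improve the bound using a curvature-dimension condition in a conformally changed metric. Grazzi, Liu, Roberts and Yang (2026) and Brešar and Mijatović (2026) obtain uniform ergodicity for heavier tails by changing the compactification. The latter also give non-asymptotic bounds when the transformed density is log-concave. These quantitative results extend the convex theory of Dyer, Frieze and Kannan (1991) and Chandrasekaran, Deshpande and Vempala (2009). Our class is complementary to the convex measures: it allows many modes, but our theorems do not cover tails lighter than $|x|^{-2d}$.

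Geodesic walks on nonnegatively curved manifolds were analysed by Mangoubi and Smith (2018) and Goyal and Shetty (2019). They use the geodesics of the manifold and an upper bound on its curvature. Our chain uses only density values. Brownian motion for the metric $\pi^{2/d}|dx|^2$ is one of the tempered diffusions of Roberts and Stramer (2002). Random step sizes are an old device, studied recently by Grazzi, Livingstone and Riou-Durand (2026).

We also borrow two observations from conformal geometry. Nonnegative Ricci curvature gives a sign for the $d$-Laplacian of the conformal factor (Ma and Qing, 2021). Logarithmic potentials of positive measures of small enough mass give nonnegatively curved metrics (Li, Wei and Xu, 2025; Li and Xu, 2026).

**Example 1.1.** For $y_i\in\mathbb R^d$ and $s_i,\beta_i>0$, let

$$\pi(x)\propto\prod_{i=1}^n\big(s_i^2+|x-y_i|^2\big)^{-\beta_i},\qquad 2\sum_i\beta_i=d+\nu,\quad \nu>0. \tag{1}$$

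The tail index is $\nu$. When the $s_i$ are small there is a mode near each $y_i$. Every logarithmic pool of isotropic Student laws with at most $d$ degrees of freedom has this form with $\nu\le d$.

So does the generalised posterior for a location vector under a Student prior with $\nu_0$ degrees of freedom and the Cauchy loss $\sum_{i\le k}\log(1+|x-y_i|^2/s_i^2)$, provided $d\ge\nu_0+2k$. Thus, for any data, our guarantee applies once the dimension is large enough.

Section 2 gives the algorithm and the main theorem. Section 3 describes the targets, Section 4 the quasiconformal extension, and Section 5 the lower bounds. Proofs are in the Supplement. The symbols $C,c>0$ denote absolute constants that may change from line to line. Since $\pi$ is the target, we write $\varpi=3.14\ldots$

## 2. Multiscale Stereographic Markov Chain Monte Carlo

### 2.1. Multiscale Stereographic Projection Sampler (MSPS)

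Let $g_0$ be the round metric and $\sigma$ the uniform probability measure on $\mathbb S^d$. On the sphere, $\nabla$, $\Delta$ and $|\cdot|$ refer to $g_0$. For a radius $R>0$ put $x=\mathrm{SP}(z)=Rz_{1:d}/(1-z_{d+1})$. The transformed target has $\sigma$-density

$$\pi_S(z)=e^{-U(z)}\propto\pi(x)(R^2+|x|^2)^d .$$

We also write $\pi_S$ for this probability measure, and we set $\phi=U/d$. The target is *regular* if $U$ extends to a $C^\infty$ function on $\mathbb S^d$.

> **Algorithm 1 (MSPS with $m$ scales).** Let the current state be $z\in\mathbb S^d$.
> - With probability $1/2$, stay at $z$. Otherwise continue.
> - Draw $k$ uniformly from $\{1,\dots,m\}$ and set $h_k=2^{-k}d^{-1/2}$.
> - Draw a standard Gaussian vector $\xi$ in $z^\perp$ and set $\hat z=(z+h_k\xi)/|z+h_k\xi|$.
> - Move to $\hat z$ with probability $\alpha(z,\hat z)=1\wedge e^{U(z)-U(\hat z)}$.

The last two steps are one iteration $P_{h_k}$ of the SPS of YŁR. The kernel $P=\frac12I+\frac1{2m}\sum_kP_{h_k}$ is therefore $\pi_S$-reversible and positive semidefinite.

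Unlabelled norms $\|\cdot\|_p$ and inner products refer to $\pi_S$. We write $\mathcal E(f)=\langle f,(I-P)f\rangle$ and $\mathrm{Gap}=\inf_f\mathcal E(f)/\mathrm{Var}(f)$. For $0<\varepsilon<1$,

$$t_{\rm mix}(\varepsilon)=\min\Big\{n:\ \sup_z\|P^n(z,\cdot)-\pi_S\|_{\rm TV}\le\varepsilon\Big\}.$$

### 2.2. Conformal concavity

Put $g_\pi=e^{-2\phi}g_0$. Its normalised volume measure is $\pi_S$, and its total volume is that of $\mathbb S^d$. In the coordinate $x$ it equals $|\mathbb S^d|^{2/d}\pi^{2/d}|dx|^2$. Hence it does not depend on the radius or the centre of the projection.

**Definition 2.1.** A smooth positive density $\pi$ on $\mathbb R^d$ is *conformally concave* if $g_\pi$ has nonnegative Ricci curvature.

By the conformal change formula (Besse, 1987, Theorem 1.159), this says that $u=\pi^{-1/d}$ satisfies, with Euclidean derivatives,

$$(d-2)\nabla^2u+\Big(\Delta u-(d-1)\frac{|\nabla u|^2}{u}\Big)I\succeq0 .$$

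On the sphere it says that, for every $g_0$-unit tangent vector $e$,

$$\mathrm{Ric}[\phi](e):=(d-1)+(d-2)\nabla^2\phi(e,e)+\Delta\phi-(d-2)\big(|\nabla\phi|^2-(\partial_e\phi)^2\big)\ \ge\ 0. \tag{2}$$

Concavity of the potential in one direction can thus be offset by convexity in the others.

**Theorem 2.1.** *Let $\pi$ be regular, with $\mathrm{Ric}_{g_\pi}\ge\kappa g_\pi$ for some $\kappa\ge0$. Let $m$ be an integer with*

$$2^m\ge\max\{d,\ 2\|\nabla U\|_\infty\}. \tag{3}$$

*Then MSPS with $m$ scales satisfies*

$$\frac1{\mathrm{Gap}}\le\frac{Cd^2m^6}{1+\kappa},\qquad t_{\rm mix}(\varepsilon)\le\frac{Cd^2m^6}{1+\kappa}\Big(m+\log\frac1\varepsilon\Big).$$

*Proof.* See Section S1.7.

Every regular conformally concave target satisfies the hypothesis with $\kappa=0$. The centre and radius of the projection affect the bound only through $m$.

**Corollary 2.1.** *Let $\pi$ be regular and conformally concave, let (3) hold, and suppose that $Z\pi$ can be evaluated for an unknown $Z>0$. Then $Z$ can be estimated to relative error $\varepsilon$, with probability at least $3/4$, using at most $Cd^3m^7(m+\log\frac1\varepsilon)\varepsilon^{-2}$ evaluations.*

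*Proof.* See Section S1.9.

## 3. MSPS: Multimodal and Heavy-tailed Targets

### 3.1. The size of the class

**Proposition 3.1.**

(a) *The regular conformally concave laws are preserved by Möbius maps of the sphere.*

(b) *Let $F:\mathbb R^n\to\mathbb R$ be smooth and convex, with $\partial_iF\ge0$ and $\sum_i\partial_iF\le1$. If $\phi_1,\dots,\phi_n$ satisfy (2) on an open set, then so does $F(\phi_1,\dots,\phi_n)$. In particular the class is closed under normalised weighted geometric means.*

(c) *A regular isotropic target is conformally concave if and only if $\log|X|$, $X\sim\pi$, has a log-concave density.*

(d) *If $\pi$ is regular and $\|\nabla^2U\|_{\rm op}\le d/8$ everywhere, then $\mathrm{Ric}_{g_\pi}\ge\frac{d-1}8g_\pi$.*

(e) *There is a regular conformally concave $\pi$ with $\|\nabla U\|_\infty\le Cd$ and at least $e^{d/8}$ local maxima, lying in distinct components of a superlevel set.*

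*Proof.* See Section S1.8.

With the smallest $m$ allowed by (3), Theorem 2.1 gives $t_{\rm mix}(1/4)=O(d\log^7d)$ in case (d) and $O(d^2\log^7d)$ in case (e).

### 3.2. Heavier tails

If $\pi(x)|x|^{2d}$ is unbounded, SPS is not uniformly ergodic (YŁR, Theorem 2.1). We therefore modify the target far out in the tail. The modification can be made without leaving the class.

**Proposition 3.2.** *Let $\pi$ be conformally concave, with $\pi(x)|x|^{2d}\to\infty$ as $|x|\to\infty$. Let $\zeta$ be smooth and convex, constant on $(-\infty,-1]$, and equal to the identity on $[0,\infty)$. For $b\in\mathbb R$, let $\pi^{(b)}$ have spherical density proportional to $e^{-\zeta(U+b)}$. Then:*

- *$\pi^{(b)}$ is regular and conformally concave;*
- *its potential has gradient at most $\sup\{|\nabla U|:U\ge-b-1\}$;*
- *$\|\pi^{(b)}-\pi\|_{\rm TV}\le\pi_S(U<-b)$.*

For Example 1.1 it is enough to add one more factor.

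**Corollary 3.1.** *Let $\pi$ be as in (1), with $0<\nu\le d$ and any number of factors. Let $M\ge1$ bound all the ratios $|y_i|/R$, $s_i/R$ and $R/s_i$. Put*

$$L=d^2M(12/\varepsilon)^{1+1/\nu},\qquad \pi'(x)\propto\pi(x)\,(L^2R^2+|x|^2)^{-(d-\nu)/2}.$$

*Run MSPS on $\pi'$ with $m=\lceil\log_2(10dL^6)\rceil$. From every starting point, its law is within $\varepsilon$ of $\pi$ in total variation after $Cd^2\log^7L$ iterations. If $\nu=d$, then $\pi'=\pi$.*

*Proofs.* See Section S1.9.

## 4. MSPS: Extension to Quasiconformal Images

Theorem 2.1 follows from a result in which the nonnegatively curved metric need not be conformal. For a regular target define

$$J=d+\|\nabla U\|_{L^d(\sigma)}^2+\|(\Delta U)_-\|_{L^{d/2}(\sigma)},\qquad \operatorname{osc}U=\max U-\min U .$$

**Theorem 4.1.** *Let $\pi$ be regular, and let $m$ satisfy (3) and $\operatorname{osc}U\le4dm$. Suppose that a smooth metric $g$ on $\mathbb S^d$ has the same volume measure as $g_\pi$, and that*

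$$K^{-2}g_\pi\le g\le K^2g_\pi,\qquad \mathrm{Ric}_g\ge\kappa g,\qquad \kappa\ge0 .$$

*Then*

$$\frac1{\mathrm{Gap}}\le\frac{CK^4m^5J}{1+\kappa},\qquad t_{\rm mix}(\varepsilon)\le CK^4m^5\Big[d+\frac J{1+\kappa}\Big(m+\log\frac1\varepsilon\Big)\Big].$$

*Proof.* See Section S1.6.

**Example 4.1.** Suppose that a smooth diffeomorphism $\Phi$ of the sphere pushes $\pi_S$ to a regular conformally concave law $\pi'_S$, such as the uniform law. Suppose that at every point the singular values of $D\Phi$ differ by a factor of at most $K$. Then $g=\Phi^*g_{\pi'}$ is admissible, because its eigenvalues relative to $g_\pi$ have product one and ratios at most $K^2$. MSPS therefore benefits from the existence of a good transport map without computing it.

The main step is a comparison with the heat semigroup $T_t=e^{t\Delta_g}$.

**Proposition 4.1.** *Under the assumptions of Theorem 4.1, for all $t>0$ and $f\in L^2(\pi_S)$,*

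$$\langle f,(I-T_t)f\rangle\le(At+B)\,\mathcal E(f),\qquad A=CK^2m^3J,\quad B=CK^4m^3\Big(1+\frac{Jm^2}{d^2}\Big).$$

*Proof.* See Section S1.5.

**Remark 4.1.** At each point $z$, steps of size about $W(z)^{-1/2}$ are accepted, for an explicit function $W$. Relative to $g_\pi$, these steps can be extremely short in places, so a pointwise comparison with the diffusion fails. Instead we treat $W$ as a potential in a Hardy inequality. The relevant norm is that of $L^{d/2}$, which is conformally invariant for potentials and is also dual to the Sobolev inequality of $g$. Bochner's formula then turns the Hardy inequality into Proposition 4.1. When $g=g_\pi$, the curvature condition alone gives $J\le Cd^2m$.

## 5. Lower Bounds in High-dimensional Problems

### 5.1. Stereographic samplers

A *random-step SPS* is a kernel $\int P_h\,\mu(dh)$, where $\mu$ is any probability measure on $[0,\infty)$. The sphere is centred at the origin and may have any radius.

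**Theorem 5.1.**

(a) *For each $L\ge14$ there is a regular conformally concave target, with $\|\nabla U\|_\infty\le Cde^L$ when $R=1$, on which every random-step SPS has $\mathrm{Gap}\le C/(dL)^2$.*

(b) *Let $d<\nu\le2d$. There is a target (1) with two factors, $y_{1,2}=\pm(1,0,\dots,0)$ and $s_1=s_2=e^{-Cd/(\nu-d)}$, on which every random-step SPS has $\mathrm{Gap}\le12e^{-d/4}$.*

*Proof.* See Section S1.10.

For reversible kernels $t_{\rm mix}(1/4)\ge(1/\mathrm{Gap}-1)\log2$, so both parts also bound mixing times. Part (a) shows that the exponent of $d$ in Theorem 2.1 is optimal when $\kappa=0$. Part (b) shows that already at $\nu=d+1$ no bound polynomial in $d$ and $\log M$ holds for these samplers. Within the family (1), SPS is uniformly ergodic for $\nu\ge d$, whereas the guarantee for all configurations holds for $\nu\le d$.

### 5.2. Arbitrary algorithms

Fix $R=1$. A *black-box algorithm* may be randomised and makes at most $n$ adaptive queries. Each query returns the value and all derivatives of $U+\text{const}$ at one point, where the constant is fixed but unknown.

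**Theorem 5.2.**

(a) *Let $1\le\kappa\le d$. Consider the regular targets with $\mathrm{Ric}_{g_\pi}\ge-\kappa g_\pi$ and $\|\nabla U\|_\infty\le de^{C\sqrt{d/\kappa}}$. A black-box algorithm that samples each of them within total variation $1/2$ must have $n+1\ge e^{c\kappa}/3$.*

(b) *Consider the regular conformally concave targets with $\|\nabla U\|_\infty\le Cd$. Suppose that, for each of them, a black-box algorithm returns $x$ with $\pi(x)>2^{-d}\max\pi$ with probability at least $1/2$. Then $n+1\ge e^{cd}/2$.*

*Proof.* See Section S1.11.

The round sphere has Ricci curvature $d-1$. By (a), relaxing the lower bound from $0$ to $-\log^2d$ already rules out every algorithm whose cost is polynomial in $d$ and $m$.

## 6. Discussion

Conformal concavity gives stereographic MCMC a counterpart of the log-concave theory. It is a local condition, it is stable under tempering, and for regular targets it makes sampling and integration polynomial. Several questions remain.

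- *Lighter tails and ridges.* Our theorems do not cover tails lighter than $|x|^{-2d}$, nor the Cauchy regression posterior considered by YŁR. Theorem 5.1(b) shows that an extension to lighter tails needs a further assumption.
- *Logarithmic factors.* For $\kappa=0$, our bounds place the worst-case relaxation time between $d^2m^2$ and $d^2m^6$.
- *Gradients.* Theorem 5.1(a) uses the fact that a Metropolis step changes $U$ by $O(1)$. A stereographic Langevin or Hamiltonian sampler might do better on the same class.

---

# Supplement

## S1. Proofs of Main Results

### S1.1. Standard facts

Let $(\mathcal M,g)$ be a closed connected $d$-manifold with $\mathrm{Ric}_g\ge\kappa g$, $\kappa\ge0$, and diameter $D$. Norms and integrals refer to normalised volume, and $T_t=e^{t\Delta_g}$.

**(F1)** (Li and Yau, 1986.) A positive solution of $\partial_tv=\Delta_gv$ satisfies, for all $y,y'$ and $s,t>0$,
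$$v(y,t)\le v(y',t+s)\,(1+s/t)^{d/2}e^{D^2/(4s)} .$$

**(F2)** The inequality $\mathrm{Ent}(f^2)\le\frac2\rho\int|df|_g^2$ holds with $\rho=\max\{\kappa,c/D^2\}$ (Bakry and Émery, 1985; Ledoux, 1999, Section 7). Hence $-\Delta_g$ has spectral gap at least $\rho$. Also $\|T_sf\|_2\le\|f\|_p$ for $p=1+e^{-2\rho s}$ (Gross, 1975).

**(F3)** (Bochner's formula and Kato's inequality.) If $v\in H^2$, then $\eta=|dv|_g$ is in $H^1$ and $\int|d\eta|_g^2\le\int(\Delta_gv)^2$.

**(F4)** (Bishop's inequality.) If $\mathcal M$ has the volume of $\mathbb S^d$, then $\kappa\le d-1$.

We also use the bound for spherical caps (Ball, 1997, Lemma 2.2).

**(F5)** If $w$ is uniform on $\mathbb S^{d-1}$, $|v|\le1$ and $t>0$, then $\mathbb P(w\cdot v\ge t)\le e^{-dt^2/2}$.

In Sections S1.2–S1.6 the assumptions of Theorem 4.1 are in force.

### S1.2. The proposal distribution

Let $Q_h$ be the proposal kernel with step size $h$, and let $q_h(z,y)$ be its $\sigma$-density. Let $S_\theta f(z)$ be the mean of $f$ over the points at distance $\theta$ from $z$. Each $S_\theta$ is a $\sigma$-symmetric Markov operator that commutes with $\Delta$. Moreover $Q_h=\mathbb E\,S_\Theta$, where $\tan\Theta=h|\xi|$.

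**Lemma S1.** *Let $h^2\le1/(4d)$.*

(i) *We have $q_h\le Ch^{-d}$. For every unit tangent vector $e$ at $z$, $\int(\partial_e\log q_h)^2q_h\,d\sigma(y)\le2h^{-2}$, where the derivative is in $z$.*

(ii) *For smooth $f$, the variance of $f$ under $Q_h(z,\cdot)$ is at most $h^2Q_h(|\nabla f|^2)(z)$.*

(iii) *There is an operator $G_h=\int S_s\,\mu_h(ds)$, with $\mu_h\ge0$ of mass at most $1/2$, such that for smooth $f$*
$$Q_hf-f=h^2G_h\Delta f,\qquad |\nabla G_hf|\le G_h|\nabla f| .$$

*Proof.* (i) Write $r=z\cdot y$. The map $h\xi\mapsto y$ is inverse gnomonic projection, so

$$q_h(z,y)=|\mathbb S^d|\,(2\varpi h^2)^{-d/2}\,r^{-(d+1)}\exp\Big(-\frac{r^{-2}-1}{2h^2}\Big)\mathbf 1_{r>0}.$$

This function is smooth. Since $h^{-2}\ge d+1$, it is largest at $r=1$, and $|\mathbb S^d|\le C$. This gives the first claim.

At $y=\hat z$ we have $r^{-2}=1+h^2|\xi|^2$ and $\nabla_zr=rh\xi$. Therefore

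$$\nabla_z\log q_h=(h^{-2}+|\xi|^2-d-1)\,h\xi .$$

Use $\mathbb E[F(|\xi|^2)(\xi\cdot e)^2]=\mathbb EF(\chi^2_{d+2})$. The integral in (i) equals $h^2[(h^{-2}+1)^2+2(d+2)]$, which is at most $2h^{-2}$.

(ii) The map $\xi\mapsto\hat z$ is $h$-Lipschitz. Apply the Gaussian Poincaré inequality.

(iii) The divergence theorem gives

$$S_\theta f-f=\int_0^\theta\sin^{1-d}t\int_0^t(S_s\Delta f)\sin^{d-1}s\,ds\,dt .$$

For $t<\varpi/2$ we have $\int_0^t\sin^{d-1}s\,ds\le\sin^dt/(d\cos t)$. So the total weight on the right is at most $-d^{-1}\log\cos\theta\le\tan^2\theta/(2d)$. At $\theta=\Theta$ this bound has expectation $h^2/2$, which gives the representation.

For the gradient bound, let $X$ generate the rotations of the plane spanned by $z$ and $e$. Then $X(z)=e$, $|X|\le1$, and $X$ commutes with $S_s$. Hence $|\partial_eS_sf(z)|=|S_s(Xf)(z)|\le S_s|\nabla f|(z)$. ∎

Write $Q_k,q_k,G_k$ for the objects with $h=h_k$. Let $a_k(z)=\int q_k(z,y)\alpha(z,y)\,d\sigma(y)$ be the acceptance probability, and define

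$$W=d+|\nabla U|^2+\sum_{k=1}^m\Big(Q_k(|\nabla U|^2)+G_k\big((\Delta U)_+\big)\Big).$$

By parts (ii) and (iii) of the lemma,

$$1-a_k(z)\le\mathbb E\big(U(\hat z)-U(z)\big)_+\le h_k\sqrt{W(z)}+h_k^2W(z).$$

By (3), also $1-a_m\le\|\nabla U\|_\infty h_m\sqrt d\le1/2$. We conclude that

$$a_m\ge\tfrac12\ \text{ everywhere},\qquad a_k(z)<\tfrac12\ \Longrightarrow\ h_k^{-2}\le16W(z). \tag{4}$$

### S1.3. Smoothing at the local scale

**Lemma S2.** *For each $f\in L^2(\pi_S)$ there is a Lipschitz function $\tilde f$ with*

$$\|f-\tilde f\|_2^2\le Cm\,\mathcal E(f),\qquad\int\frac{|\nabla\tilde f|^2}W\,d\pi_S\le Cm^2\,\mathcal E(f).$$

*Proof.* Define

$$f_k(z)=\frac1{a_k(z)}\int f(y)\,q_k\alpha\,d\sigma(y),\qquad E_k(z)=\int(f(y)-f(z))^2q_k\alpha\,d\sigma(y).$$

Then $\sum_k\int E_k\,d\pi_S=4m\,\mathcal E(f)$ and $(f_k-f)^2\le E_k/a_k$. The functions $a_k$ and $f_k$ are Lipschitz, because $q_k\alpha$ is Lipschitz and $a_k\ge e^{-\operatorname{osc}U}$.

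The one-sided derivatives of $\alpha$ in $z$, in unit directions, are bounded by $\alpha|\nabla U(z)|$. By Lemma S1(i) and Cauchy–Schwarz, for any $F\in L^2$ the one-sided derivatives of $z\mapsto\int Fq_k\alpha\,d\sigma$ are bounded by

$$\Big(\int F^2q_k\alpha\,d\sigma\Big)^{1/2}\big(2h_k^{-1}+|\nabla U(z)|\big).$$

Apply this with $F=1$, and then at a point $z_0$ with $F=f-f_k(z_0)$. Almost everywhere,

$$|\nabla a_k|\le2h_k^{-1}+\sqrt W,\qquad a_k|\nabla f_k|\le\sqrt{E_k}\,\big(2h_k^{-1}+\sqrt W\big). \tag{5}$$

Let $\vartheta(a)=\min\{1,(4a-1)_+\}$. Set

$$b_0=0,\qquad b_k=\max_{j\le k}\vartheta(a_j),\qquad w_k=b_k-b_{k-1}.$$

By (4), $b_m=1$, so the $w_k$ form a Lipschitz partition of unity. The gradient of $\vartheta(a_j)$ vanishes almost everywhere on $\{a_j\ge1/2\}$. On the complement it is at most $C\sqrt W$, by (4) and (5). Hence $|\nabla w_k|\le C\sqrt W$ almost everywhere.

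Suppose that $w_k(z)>0$. Then $a_k(z)>1/4$, and either $k=1$ or $a_{k-1}(z)<1/2$. In both cases $h_k^{-2}\le64W(z)$. Therefore, almost everywhere on $\{w_k>0\}$,

$$|f_k-f|\le2\sqrt{E_k},\qquad|\nabla f_k|\le C\sqrt{WE_k}.$$

Put $\tilde f=\sum_kw_kf_k$. Then $(\tilde f-f)^2\le4\sum_kE_k$. We have $\sum_k\nabla w_k=0$, and $\nabla w_k=0$ almost everywhere on $\{w_k=0\}$. It follows that

$$|\nabla\tilde f|=\Big|\sum_k\big[(f_k-f)\nabla w_k+w_k\nabla f_k\big]\Big|\le C\sqrt W\sum_k\sqrt{E_k}.$$

Square, apply Cauchy–Schwarz to the sum, and integrate. ∎

### S1.4. Hardy and Sobolev inequalities

Let $q=2d/(d-2)\le6$, and let $D$ be the diameter of $(\mathbb S^d,g)$.

**Lemma S3.** *For $\eta\in H^1$,*
$$\int We^{2\phi}\eta^2\,d\pi_S\le CmJ\|\eta\|_q^2+mK^2\int|d\eta|_g^2\,d\pi_S .$$

*Proof.* Let $\omega=e^{2\phi}\pi_S=e^{-(1-2/d)U}\sigma$. For $V\ge0$, Hölder's inequality gives

$$\int V\eta^2d\omega\le\|Ve^{2\phi}\|_{d/2}\|\eta\|_q^2=\|V\|_{L^{d/2}(\sigma)}\|\eta\|_q^2. \tag{6}$$

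The equality holds because $e^{d\phi}\pi_S=\sigma$.

Write $G_k((\Delta U)_+)=\Delta G_kU+G_k((\Delta U)_-)$. Integration by parts and Lemma S1(iii) give

$$\begin{aligned}\int\eta^2\Delta G_kU\,d\omega&=\int\nabla G_kU\cdot\Big(\big(1-\tfrac2d\big)\eta^2\nabla U-2\eta\nabla\eta\Big)d\omega\\&\le\int\Big(2(G_k|\nabla U|)^2+|\nabla U|^2\Big)\eta^2d\omega+\int|\nabla\eta|^2d\omega .\end{aligned}$$

Thus $\int W\eta^2d\omega\le\int V\eta^2d\omega+m\int|\nabla\eta|^2d\omega$, where

$$V=d+(m+1)|\nabla U|^2+\sum_k\Big(Q_k(|\nabla U|^2)+2(G_k|\nabla U|)^2+G_k((\Delta U)_-)\Big).$$

The operators $Q_k$ and $G_k$ are contractions on every $L^p(\sigma)$, so $\|V\|_{L^{d/2}(\sigma)}\le CmJ$. Finally, $e^{2\phi}|\nabla\eta|^2=|d\eta|^2_{g_\pi}\le K^2|d\eta|_g^2$. Now apply (6). ∎

**Lemma S4.** *We have $D\le CKm$. For $\eta\in H^1$,*

$$\|\eta\|_q^2\le C\,\mathcal N(\eta),\qquad\mathcal N(\eta):=\|\eta\|_2^2+\frac{D^2}{d^2}\int|d\eta|_g^2\,d\pi_S .$$

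*Proof. Diameter.* Fix $z$ and put $\ell(t)=S_t(e^{-\phi})(z)$. Every point lies on a meridian from $z$ to $-z$, and the mean $g_\pi$-length of these meridians is $\int_0^\varpi\ell$. Hence $\int\mathrm{dist}_{g_\pi}(z,y)\,d\sigma(y)\le\int_0^\varpi\ell$.

Since $\int e^{-d\phi}d\sigma=1$, we have $\max\phi\ge0$, and so $\ell\le e^{4m}$. Jensen's inequality gives $\int_0^\varpi\ell^d\sin^{d-1}t\,dt\le2$. By considering whether $\ell\sin t\le1$, we see that

$$\ell\le\ell^d\sin^{d-1}t+1/\sin t .$$

Use this on $[e^{-4m},\varpi-e^{-4m}]$, and use $\ell\le e^{4m}$ elsewhere. We obtain $\int_0^\varpi\ell\le Cm$. The triangle inequality and $g\le K^2g_\pi$ give $D\le CKm$.

*Sobolev inequality.* Let $p_t$ be the kernel of $T_t$ with respect to $\pi_S$. Apply (F1) with $s=D^2/d$ and integrate over $y'$. This gives

$$p_t\le e^{d/4}\big(1+D^2/(dt)\big)^{d/2}.$$

Let $\eta\ne0$, $v=\pi_S(\eta\ne0)$ and $\lambda=\int|d\eta|_g^2\,d\pi_S/\|\eta\|_2^2$. Jensen's inequality for the spectral measure, followed by Cauchy–Schwarz, gives

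$$e^{-t\lambda}\|\eta\|_2^2\le\langle\eta,T_t\eta\rangle\le v\,\|p_t\|_\infty\|\eta\|_2^2 .$$

Choose $t=d/(\lambda+d^2/D^2)$. Then $1\le ve^{5d/4}(2+D^2\lambda/d^2)^{d/2}$, and therefore

$$\|\eta\|_2^2\le25\,v^{2/d}\mathcal N(\eta). \tag{7}$$

We finish by the slicing argument of Bakry, Coulhon, Ledoux and Saloff-Coste (1995). It suffices to treat bounded $\eta\ge0$. For $j\in\mathbb Z$ let $\eta_j=(\eta-2^j)_+\wedge2^j$ and $v_j=\pi_S(\eta>2^j)$. Then $\sum_j\mathcal N(\eta_j)\le\mathcal N(\eta)$, and (7) gives $4^jv_{j+1}\le25v_j^{2/d}\mathcal N(\eta_j)$. Since $q-2=2q/d$,

$$2^{(j+1)q}v_{j+1}\le25\cdot2^q\,(2^{jq}v_j)^{2/d}\,\mathcal N(\eta_j).$$

So the finite sum $\Sigma=\sum_j2^{jq}v_j$ satisfies $\Sigma\le C\Sigma^{2/d}\mathcal N(\eta)$. That is, $\Sigma^{2/q}\le C\mathcal N(\eta)$. Finally, $\|\eta\|_q^q\le2^q\Sigma$. ∎

### S1.5. Proof of Proposition 4.1

Take $\tilde f$ from Lemma S2 and define

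$$X=\langle\tilde f,(I-T_t)\tilde f\rangle,\qquad v=\int_0^tT_s\tilde f\,ds,\qquad\eta=|dv|_g .$$

Then $-\Delta_gv=(I-T_t)\tilde f$, so $v\in H^2$. The spectral theorem and $1-e^{-t\lambda}\le\min\{1,t\lambda\}$ give

$$\|\Delta_gv\|_2^2\le X,\qquad\|\eta\|_2^2\le tX .$$

By (F3), $\int|d\eta|_g^2\,d\pi_S\le X$. Lemmas S3 and S4 now yield

$$\int We^{2\phi}\eta^2d\pi_S\le Cm\Big(Jt+\frac{JK^2m^2}{d^2}+K^2\Big)X .$$

Integrate by parts in the metric $g$, and use $|d\tilde f|_g\le Ke^\phi|\nabla\tilde f|$:

$$X=\int\langle d\tilde f,dv\rangle_g\,d\pi_S\le K\Big(\int\frac{|\nabla\tilde f|^2}Wd\pi_S\Big)^{1/2}\Big(\int We^{2\phi}\eta^2d\pi_S\Big)^{1/2}.$$

With Lemma S2, this gives

$$X\le CK^2m^3\Big(Jt+\frac{JK^2m^2}{d^2}+K^2\Big)\mathcal E(f).$$

Since $0\le I-T_t\le I$, we have $\langle f,(I-T_t)f\rangle\le2X+2\|f-\tilde f\|_2^2$. The first bound of Lemma S2 completes the proof. ∎

### S1.6. Proof of Theorem 4.1

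By (F2), (F4) and Lemma S4,

$$1/\rho\le CK^2m^2/(1+\kappa),\qquad1+\kappa\le d\le J. \tag{8}$$

*Spectral gap.* At $t=1/\rho$ we have $\langle f,(I-T_t)f\rangle\ge\frac12\mathrm{Var}(f)$. Hence $1/\mathrm{Gap}\le2(A/\rho+B)$, and (8) gives the stated bound.

*The first move.* By (4), from any $z$ a proposal is made and accepted with probability at least $1/(4m)$. The state just after the first accepted move has a $\pi_S$-density $f_0$. By Lemma S1(i), (3) and $\max U\le\operatorname{osc}U\le4dm$,

$$f_0\le2m\,\max_k\|q_k\|_\infty\,e^{\max U}\le e^{Cdm}.$$

*Burn-in.* This step follows the spectral profile method (Goel, Montenegro and Tetali, 2006). Let $f$ be a $\pi_S$-density with $H=\log\|f\|_2^2\ge1$. Put $s=1/(\rho H)$ and $p=1+e^{-2\rho s}$, so that $2/p-1=\tanh(1/H)$. By (F2) and interpolation between $L^1$ and $L^2$,

$$\langle f,T_{2s}f\rangle=\|T_sf\|_2^2\le\|f\|_p^2\le e^{-H\tanh(1/H)}\|f\|_2^2\le\tfrac12\|f\|_2^2 .$$

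Proposition 4.1 then gives $\mathcal E(f)\ge\|f\|_2^2/(4A/(\rho H)+2B)$. Since $0\le P\le I$, we also have $\|Pf\|_2^2\le\|f\|_2^2-\mathcal E(f)$.

Consider the nonincreasing sequence $H_n=\log\|P^nf_0\|_2^2$. While $H_n\ge j\ge1$, it falls by at least $1/(4A/(\rho j)+2B)$ at each step. It starts below $Cdm$. The number of steps needed to reach $H_n\le1$ is therefore at most

$$\sum_{1\le j\le Cdm}\Big(1+\frac{4A}{\rho j}+2B\Big)\le C\Big(\frac{Am}\rho+Bdm\Big)\le CK^4\Big(\frac{m^6J}{1+\kappa}+m^4d\Big).$$

Here we used $\log(dm)\le Cm$ and (8).

*Conclusion.* After a further $\lceil\log(2/\varepsilon)/\mathrm{Gap}\rceil$ steps, the total variation distance is at most $\varepsilon/2$, and it never increases afterwards. The first accepted move occurs within $\lceil4m\log(2/\varepsilon)\rceil$ steps with probability at least $1-\varepsilon/2$. Adding the three durations proves the theorem. ∎

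### S1.7. Proof of Theorem 2.1

The theorem is Theorem 4.1 with $g=g_\pi$ and $K=1$, combined with the next lemma.

**Lemma S5.** *If $\pi$ is regular and conformally concave and (3) holds, then $\operatorname{osc}U\le4dm$ and $J\le Cd^2m$.*

*Proof.* By continuity, (2) holds on the whole sphere. It implies that, for every unit vector $e$,

$$(d-1)+(d-2)\nabla^2\phi(e,e)+\Delta\phi\ge0. \tag{9}$$

*Laplacian.* Averaging (9) over an orthonormal basis gives $\Delta\phi\ge-d/2$. Thus $(\Delta U)_-\le d^2/2$.

*Oscillation.* Fix $z$ and let $\bar\phi(t)=S_t\phi(z)$. Take $e$ radial in (9) and average over the points at distance $t$ from $z$. Since $S_t\Delta\phi=\bar\phi''+(d-1)\cot t\,\bar\phi'$, we get

$$(\bar\phi'\sin t)'\ge-\sin t .$$

Integrating over $[0,t]$ and over $[t,\varpi]$ gives

$$-\tan(t/2)\le\bar\phi'(t)\le\cot(t/2).$$

The upper bound and (3) give $\bar\phi'(t)\le\min\{2^m,2/t\}$. Hence

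$$\int\phi\,d\sigma\le\phi(z)+2+2\log(2^{m-1}\varpi).$$

The lower bound gives $\phi(z)\le\bar\phi(t)-\log\cos^2(t/2)$. If $t$ is the distance from $z$ to a uniform point, then $\cos^2(t/2)$ has the $\mathrm{Beta}(d/2,d/2)$ law. Its reciprocal has mean $2(d-1)/(d-2)\le4$. By Jensen's inequality,

$$\phi(z)\le\int\phi\,d\sigma+\log4 .$$

Both bounds hold for every $z$. Since $m\ge2$, they give $\operatorname{osc}\phi\le4.3+1.4m\le4m$.

*Gradient.* Take $e=\nabla\phi/|\nabla\phi|$ in (9). The $C^1$ vector field $|\nabla\phi|^{d-2}\nabla\phi$ then satisfies

$$\operatorname{div}\big(|\nabla\phi|^{d-2}\nabla\phi\big)\ge-(d-1)|\nabla\phi|^{d-2}.$$

Both sides vanish at critical points of $\phi$. Let $\gamma=d/(4m)$, and let $\mu$ be the probability measure proportional to $e^{\gamma\phi}\sigma$. Integrate against $\mu$, and use integration by parts and Hölder's inequality:

$$\gamma\int|\nabla\phi|^dd\mu\le(d-1)\int|\nabla\phi|^{d-2}d\mu\le d\Big(\int|\nabla\phi|^dd\mu\Big)^{1-2/d}.$$

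Thus $\|\nabla\phi\|_{L^d(\mu)}^2\le4m$. The oscillation bound gives $\sigma\le e^d\mu$. Therefore $\|\nabla U\|^2_{L^d(\sigma)}\le4e^2d^2m$. ∎

### S1.8. Proof of Proposition 3.1

We first record a construction that is also used for the lower bounds.

*Rotationally symmetric potentials.* Fix $w\in\mathbb S^d$ and define $s\in\mathbb R$ by $z\cdot w=\tanh s$. Then $g_0=\operatorname{sech}^2s\,(ds^2+g_{\mathbb S^{d-1}})$. If $\phi=\psi(s)-\log\cosh s$, then

$$e^{-2\phi}g_0=e^{-2\psi}(ds^2+g_{\mathbb S^{d-1}}).$$

Under the law proportional to $e^{-d\phi}\sigma$, the variable $s$ has density proportional to $e^{-d\psi}$. By the warped product formulas, the Ricci eigenvalues of this metric are

$$(d-1)\psi''e^{2\psi}\qquad\text{and}\qquad\big(\psi''+(d-2)(1-\psi'^2)\big)e^{2\psi}. \tag{10}$$

We shall take $\psi(s)=\int_0^s\tanh\tau(r)\,dr$ for a smooth function $\tau$. Then $|\psi'|<1$, so (2) holds wherever $\tau'\ge0$.

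Suppose that $\tau(s)-s$ equals a constant $-l$ on each component of $\{|s|\ge L_0\}$, with $|l|\le L_0$; the two constants may differ. On such a component,

$$\phi=\log(\cosh l-z\cdot w\,\sinh l)+\text{const}.$$

So $\phi$ is smooth at $\pm w$. Moreover $|\nabla\phi|=|\tanh\tau(s)-\tanh s|\cosh s$. This is at most $2\cosh L_0$ for $|s|\le L_0$, and at most $\sinh|l|$ elsewhere. Hence

$$\|\nabla\phi\|_\infty\le2e^{L_0}. \tag{11}$$

**(a)** A Möbius map is conformal and carries the volume of $g_\pi$ to that of the metric of the image law. It is therefore an isometry between the two metrics.

**(b)** Let $\phi=F(\phi_1,\dots,\phi_n)$ and $p_i=\partial_iF$. Then $\nabla\phi=\sum_ip_i\nabla\phi_i$ and $\nabla^2\phi\succeq\sum_ip_i\nabla^2\phi_i$. The expression (2) is increasing and affine in the Hessian, and concave in the gradient. Hence

$$\mathrm{Ric}[\phi](e)\ge\sum_ip_i\,\mathrm{Ric}[\phi_i](e)+\Big(1-\sum_ip_i\Big)(d-1)\ge0 .$$

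**(c)** Take $w$ to be the North Pole, so that $s=\log(|x|/R)$. By (10), conformal concavity implies that $\psi$ is convex. Conversely, regularity gives $\psi'(s)\to\pm1$ as $s\to\pm\infty$. So a convex $\psi$ has $|\psi'|\le1$, and both eigenvalues in (10) are nonnegative.

**(d)** Integrating along geodesics from a minimum of $\phi$ gives $|\nabla\phi|\le\varpi/8$ and $\operatorname{osc}\phi\le\varpi^2/16$. Hence

$$\mathrm{Ric}[\phi](e)\ge(d-1)\big(1-\tfrac14-\tfrac{\varpi^2}{64}\big)\ge\tfrac{d-1}2 .$$

Since $\max\phi\ge0$, we also have $g_\pi\le e^{\varpi^2/8}g_0\le4g_0$.

**(e)** Choose a smooth nondecreasing $\tau$ with $\tau(s)\le s$ everywhere, $\tau(s)=s$ for $s\le2$, and $\tau(s)=s-l$ for $s\ge l+3$. The resulting function $\phi_w$ satisfies (2). It vanishes outside the cap $\mathcal C_w=\{z\cdot w>\tanh2\}$. Since $\tau\le3$ on $[4,l+3]$,

$$\phi_w(w)=\int_2^\infty(\tanh\tau(s)-\tanh s)\,ds\le-(l-1)(\tanh4-\tanh3).$$

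Fix an absolute constant $l$ such that $\phi_w(w)\le-\log4$. By (11), $\|\nabla\phi_w\|_\infty\le C$.

Take a maximal set of points $w$ on the equator with pairwise inner products at most $1/2$. By (F5) it has at least $e^{d/8}$ elements. The caps $\mathcal C_w$ have angular radius less than $\varpi/6$, so their closures are disjoint. Hence $\phi=\sum_w\phi_w$ satisfies (2) and has gradient at most $C$.

The Euclidean density is proportional to $e^{-d\phi}(1-z_{d+1})^d$. This is at least $4^d$ at each $w$ and at most $2^d$ outside the caps. So each cap contains a local maximum, and these lie in distinct components of a superlevel set. ∎

### S1.9. Proofs of Corollary 2.1, Proposition 3.2 and Corollary 3.1

*Corollary 2.1.* We use the standard annealing estimator. We can evaluate $\tilde U=U-\log Z$. Let $n=4dm$, which is at least $\operatorname{osc}U$ by Lemma S5. Let $Z_j=\int e^{-j\tilde U/n}d\sigma$, so that $Z_0=1$ and $Z_n=Z$.

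For $0\le j<n$ draw independent points $z_j$ from the laws $e^{-j\tilde U/n}\sigma/Z_j$. Put $Y=\prod_je^{-\tilde U(z_j)/n}$. Then $\mathbb EY=Z$, and

$$\frac{\mathbb EY^2}{Z^2}=\prod_{j<n}\frac{Z_{j+2}Z_j}{Z_{j+1}^2}=\frac{Z_{n+1}Z_0}{Z_nZ_1}\le e^{\operatorname{osc}U/n}\le e .$$

By Chebyshev's inequality, the mean of $N=\lceil16\varepsilon^{-2}\rceil$ independent copies of $Y$ has relative error at most $\varepsilon$ with probability at least $7/8$.

Each tempered law is regular and satisfies (3). It is conformally concave by Proposition 3.1(b). Generate each of the $nN$ points by an independent run of MSPS, to accuracy $1/(8nN)$. This adds at most $1/8$ to the failure probability, and Theorem 2.1 gives the cost. ∎

The next two proofs use an elementary bound. If $\pi'\propto w\pi$ with $0<w\le1$, then $\min\{\pi,\pi'\}\ge w\pi$. Therefore

$$\|\pi'-\pi\|_{\rm TV}\le1-\mathbb E_\pi w. \tag{12}$$

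*Proposition 3.2.* We have $U\to-\infty$ at the North Pole, so $\zeta(U+b)$ is constant near it. This gives regularity. Since $0\le\zeta'\le1$, the gradient bound holds, and Proposition 3.1(b) applies with $F(\phi)=\zeta(d\phi+b)/d$. By convexity, $\zeta(t)\ge t$. Apply (12) with $w=e^{U+b-\zeta(U+b)}$, which equals $1$ on $\{U\ge-b\}$. ∎

*Corollary 3.1.* By scaling we may take $R=1$.

For $|x|\ge r_0=8dM$, each ratio $(s_i^2+|x-y_i|^2)/|x|^2$ has logarithm at most $1/(2d)$ in absolute value. Since $\sum_i\beta_i\le d$, the product in (1) is within a factor $e^{1/2}$ of $|x|^{-d-\nu}$ there. Hence $\pi(|x|>r)\le e(r_0/r)^\nu$ for $r\ge r_0$.

Take $r=r_0(12/\varepsilon)^{1/\nu}$ and $w=(1+|x|^2/L^2)^{-(d-\nu)/2}$. By (12),

$$\|\pi'-\pi\|_{\rm TV}\le\frac\varepsilon4+\frac{dr^2}{2L^2}\le\frac\varepsilon2 .$$

The exponents of the factors of $\pi'$ sum to $d$. So, up to a constant, the function $\phi$ of $\pi'$ is a convex combination of functions

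$$\phi_{y,s}=\log\frac{s^2+|x-y|^2}{1+|x|^2},\qquad|y|\le L,\quad L^{-1}\le s\le L .$$

The metric $e^{-2\phi_{y,s}}g_0=4|dx|^2/(s^2+|x-y|^2)^2$ is a round sphere. Thus $\phi_{y,s}$ satisfies (2), and $\pi'$ is conformally concave by Proposition 3.1(b).

In the coordinate $z$ we have $\phi_{y,s}=\log(a+v\cdot z)$, where $a=(1+s^2+|y|^2)/2$ and $|v|^2=a^2-s^2$. So $\phi_{y,s}$ is smooth on the sphere, and

$$|\nabla\phi_{y,s}|\le\frac{|v|}{a-|v|}\le\frac{2a^2}{s^2}\le5L^6 .$$

Hence $\pi'$ is regular and (3) holds. Apply Theorem 2.1 with accuracy $\varepsilon/2$, noting that $m+\log(2/\varepsilon)\le C\log L$. ∎

### S1.10. Proof of Theorem 5.1

**(a)** We use the energy argument of Caracciolo, Pelissetto and Sokal (1994). For any symmetric proposal, with $z\sim\pi_S$ and $\delta=U(\hat z)-U(z)$, reversibility gives

$$\mathcal E(U)=\mathbb E\big[\delta_+^2e^{-\delta}\big]\le1 .$$

Hence $\mathrm{Gap}\le1/\mathrm{Var}(U)$.

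Use the construction of Section S1.8 with $w$ the North Pole and $s=\log|x|$. Take $\tau$ nondecreasing, equal to $s+1$ for $s\le-2$, to $0$ on $[0,L]$, and to $s-L-1$ for $s\ge L+2$. The target is regular and conformally concave, and (11) gives the gradient bound.

We have $\psi\ge0$, with $\psi=0$ on $[0,L]$, and $\int_{\mathbb R\setminus[0,L]}e^{-d\psi}ds\le C$. So the event $\{s\in[0,L]\}$ has probability at least $c$, and given this event $s$ is uniform. For the radius $R$, on this event,

$$U=\text{const}-d\log\cosh(s-\log R).$$

The variable $|s-\log R|$ has conditional density at most $2/L$, so its conditional standard deviation is at least $L/7$. Also $\big|\log\cosh t-|t|\big|\le1$. Therefore $\mathrm{Var}(U)\ge cd^2(L/7-1)^2\ge cd^2L^2$.

**(b)** Take $\beta_1=\beta_2=\beta=(d+\nu)/4$ and $s_1=s_2=s\le1/100$. Let $B_1,B_2$ be the balls of radius $1/100$ about $y_1,y_2$, and let $v_d$ be the volume of the unit ball.

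The integral of the product in (1) over the ball of radius $s$ about $y_1$ is at least $v_d20^{-\beta}s^{-(\nu-d)/2}$. Its integral outside $B_1\cup B_2$ is at most $v_d2^d(100^{4\beta}+1)$. To see this, split at $|x|=2$ and use $|x-y_i|\ge|x|/2$ beyond that radius. So for $s=e^{-Cd/(\nu-d)}$ with $C$ large,

$$\pi\big((B_1\cup B_2)^c\big)\le e^{-d}.$$

Next we bound the probability of proposing a point of $B_2$ from a point of $B_1$. For every $R$,

$$|\mathrm{SP}^{-1}(x)-\mathrm{SP}^{-1}(x')|=\frac{2R|x-x'|}{\sqrt{(R^2+|x|^2)(R^2+|x'|^2)}} .$$

Hence $|y'-y|\le|y-z|/90$ whenever $z\in\mathrm{SP}^{-1}(B_1)$ and $y,y'\in\mathrm{SP}^{-1}(B_2)$.

If such a $y$ can be proposed from $z$, then $y\cdot z>0$. Its projection $y^\perp$ onto $z^\perp$ then satisfies $|y^\perp|\ge|y-z|/\sqrt2$. Thus every such $y'$ has $|y'^\perp-y^\perp|\le|y^\perp|/60$. So $B_2$ can be proposed only if $\xi/|\xi|$ has inner product at least $0.99$ with one fixed unit vector. By (F5) this has probability at most $e^{-d/4}$, whatever the step size.

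Let $f$ be the indicator of $\{x_1>0\}$. Then $\mathrm{Var}(f)=1/4$ and $\mathcal E(f)\le2e^{-d}+e^{-d/4}$. ∎

### S1.11. Proof of Theorem 5.2

Both parts hide a feature in a random cap, as in the volume lower bound of Elekes (1986). Let $w$ be uniform on the equator. Suppose that the oracle returns $d\phi_w$, where $\phi_w$ is smooth and vanishes outside $\{z\cdot w>t\}$.

Run the algorithm with every answer replaced by zero. Its queries and its output are then independent of $w$. The true run agrees with this run unless a query falls in the cap. By (F5),

$$\mathbb P(\text{the output lies in the cap})\le(n+1)e^{-dt^2/2}. \tag{13}$$

**(b)** Use a single function $\phi_w$ from the proof of Proposition 3.1(e). Every $x$ with $\pi(x)>2^{-d}\max\pi$ corresponds to a point of $\mathcal C_w$. Apply (13) with $t=\tanh2$.

**(a)** Let $\delta=c_0\sqrt{\kappa/d}$, where $c_0\le1$ is chosen below, and let $l=20/\delta$. Choose a smooth $\tau$ such that

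- $\tau(s)=s$ for $s\le\delta$, and $\tau(s)=s-l$ for $s\ge l$;
- $|\tau|\le2\delta$ and $\tau'\ge-4\delta^2$ on $[0,l]$;
- $\tau=-\delta$ on $[3/\delta,\,l-2]$.

For example, let $\tau$ level off on $[\delta,2\delta]$, descend on $[2/\delta,3/\delta]$, and rise on $[l-2,l]$.

The resulting $\phi_w$ vanishes outside $\{z\cdot w>\tanh\delta\}$, and (11) gives the gradient bound. On $[0,l]$ we have $|\psi|\le40$. Moreover $\psi(3/\delta)\le6$ and $\tanh\delta\ge\delta/2$, so $\psi\le-1$ on $[l-3,l-2]$.

Let

$$Z=\int e^{-d\phi_w}d\sigma=\frac{\int e^{-d\psi}ds}{\int\operatorname{sech}^ds\,ds}.$$

The denominator lies between $c/\sqrt d$ and $2$. Hence

$$10\le e^d/2\le Z\le C\sqrt d\,(l+2)e^{40d}.$$

Since $l\le20\sqrt d/c_0$ and $d\ge3$, it follows that $Z^{2/d}\le Cc_0^{-2/3}$.

The normalised metric is $g_\pi=Z^{-2/d}e^{-2\phi_w}g_0$. By (10), its Ricci eigenvalues are nonnegative for $s\notin[0,l]$. For $s\in[0,l]$ they are at least

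$$-4d\delta^2e^{80}Z^{2/d}\ge-Cc_0^{4/3}\kappa .$$

Fix $c_0$ so that this is at least $-\kappa$.

The target gives mass at most $1/Z\le1/10$ to the complement of the cap. A sampler that is accurate to $1/2$ must therefore put its output in the cap with probability at least $1/3$. By (13), $n+1\ge e^{d\delta^2/8}/3=e^{c\kappa}/3$. ∎
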